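# Nearest Neighbor SIC over All Codebooks: The Exact Second-Order Region at the Corner of the Gaussian MAC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Bai, Wu and Zhou compared second-order inner bounds for successive interference cancellation (SIC) and joint nearest neighbor (JNN) decoding with spherical codebooks on the multiple access channel (MAC). We study how far SIC can be improved by changing the codebooks. For two users and Gaussian noise, we find the exact second-order region of SIC over all codebooks at the corner point that matches the decoding order. The converse needs only convex first-stage decision regions. For i.i.d. noise with a finite fourth moment, the same formula is exact for nearest neighbor SIC over all rotation-invariant ensembles. The region lies strictly between the two earlier inner bounds. For Gaussian noise and small error probability, we also lower bound the sum-rate dispersion of every SIC code with convex decision regions. The bound grows linearly with the number of users when they share a fixed total power equally. Finally, for error probability below 1/2, we construct codebooks with which SIC beats the spherical JNN bound inside the sum-rate face at high signal-to-noise ratio.

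## I. Introduction

A MAC receiver can search over all message tuples, or it can decode one user at a time and subtract each decoded codeword. Both methods reach the corner points of the Gaussian capacity region. The second is much cheaper, so one would like to know what it costs at finite blocklength.

Joint decoding is now well understood. MolavianJazi and Laneman [2] and Yavas, Kostina and Effros [3] gave inner bounds using spherical codebooks. Kosut [4] proved a converse with an $O(\sqrt n)$ remainder, and Tan [5] showed that the inner bounds are tight at the corners. As reported in [6], Tan also settled the interior of the sum-rate face, where coded time sharing improves on spherical codebooks.

The second-order results that we know for SIC concern particular random ensembles. Refining Lapidoth's work [7], Scarlett, Tan and Durisi [8] found the ensemble dispersion of nearest neighbor decoding with interference treated as noise. Wang, Bai, Wu and Zhou [1] derived JNN and SIC inner bounds for non-Gaussian noise and found, partly numerically, that the JNN bound is larger. Bao, Xu and You [9] bounded the SIC error probability from both sides for codewords drawn uniformly from balls.

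These results leave open whether the loss is due to the decoder or to the codebooks. The interference is a codeword, so the first user's Voronoi cells might be shaped around the second user's codebook. Ensemble arguments cannot exclude this. Neither can the usual MAC converses, since they also hold for joint decoding.

### A. Main Contributions

Theorem 1 gives the exact second-order region of SIC at the corner. It covers all codebooks under Gaussian noise, and all rotation-invariant ensembles under general noise. Codebook design can transfer a fixed amount of rate from the second user to the first. It cannot let the users pool their noise fluctuations, as joint decoding does.

Theorem 3 constructs SIC codes along the sum-rate face. At high signal-to-noise ratio (SNR) they beat the JNN bound of [1]. Theorem 5 limits all such constructions, for any fixed number of users, under Gaussian noise and small error probability.

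The main new step uses Ehrhard's inequality [10]. We show that a convex cell which contains the output of a nearly capacity-achieving code also contains, with high probability, a slightly noisier version of that output.

Several other ingredients come from earlier work. From [5] we take the use of the Polyanskiy–Verdú output bound [11] and the inflation of the output variance on a small subspace. Ornstein–Uhlenbeck smoothing appears in the converses of [12] and [13], and [13] also uses entropy dissipation. That good codes behave like Gaussian inputs below their design SNR is a known phenomenon (cf. [14]). Perturbing a coding parameter at the scale $n^{-1/2}$ follows [15] and [13].

### B. Organization for the Rest of the Paper

Section II defines the model and Section III states the results. Section IV proves the converse at the corner. Section V proves achievability and the bounds on the sum-rate face. Section VI concludes.

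## II. Problem Formulation

### Notation

Logarithms are natural and $\mathrm C(p)=\frac12\log(1+p)$. The standard normal distribution function is $\Phi=1-\mathrm Q$. The standard Gaussian measure on $\mathbb R^n$ is $\gamma$, and $\phi_v$ is the density of $\mathcal N(0,vI)$. A density and its measure share a symbol. The symbols $O_P$ and $o_P$ denote orders in probability. For an orthogonal projection $\Pi$, we write $\Pi^\perp=I-\Pi$.

### A. System Model and Code Definition

The messages $W_j$ are independent and uniform on $[M_j]$. User $j$ sends $X_j=x_j(W_j)\in\mathbb R^n$, where $\|x_j(m)\|^2\le nP_j$ for every $m$. The output is
$$Y=X_1+U,\qquad U=X_2+Z.$$
The noise is independent of the inputs and has i.i.d. coordinates with second moment $1$ and fourth moment $\xi<\infty$. Gaussian noise means $Z\sim\gamma$, so that $\xi=3$. Put
$$P=P_1+P_2,\qquad N=1+P,\qquad w=1+P_2 .$$

**Definition 1.** An *SIC code* consists of two codebooks and, for each $j$, disjoint Borel cells $\mathcal D_j(m)$, $m\in[M_j]$. The receiver finds the first-stage cell containing $Y$, subtracts its codeword, and finds the second-stage cell containing the remainder. It is correct exactly when both events
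$$\mathcal E_1=\{Y\in\mathcal D_1(W_1)\},\qquad \mathcal E_2=\{U\in\mathcal D_2(W_2)\}$$
occur. The code is *convex* if every $\mathcal D_1(m)$ is convex. It is an *NN-SIC code* if both stages use the Voronoi cells of their codebooks, with ties given to the smallest index.

NN-SIC codes are convex, and their decoder is that of [1, Definition 2]. Some restriction on the first stage is necessary, since an unrestricted first stage could perform joint decoding.

An ensemble of NN-SIC codes is *rotation-invariant* if its law is unchanged when any fixed orthogonal matrix is applied to all codewords of both users. Arbitrary dependence among codewords is allowed. The ensemble of [1] is one example, and any deterministic code under a common random rotation is another.

### B. Performance Metrics

Let $\mathrm P_{\rm e}^n=1-\Pr\{\mathcal E_1\cap\mathcal E_2\}$. For an ensemble, this is also averaged over the codebooks.

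**Definition 2.** Fix $\varepsilon\in(0,1)$. A class of codes *achieves* $(L_1,L_2)$ at $(R_1,R_2)$ if it contains a sequence with
$$\log M_j\ge nR_j-(L_j+o(1))\sqrt n\quad (j=1,2)\tag{1}$$
and $\limsup_n\mathrm P_{\rm e}^n\le\varepsilon$. Its *second-order region* is the closure of the set of such pairs.

The corner that matches the decoding order is $(R_1^*,R_2^*)=(\mathrm C(P_1/w),\mathrm C(P_2))$.

## III. Main Results and Discussions

### A. Preliminaries

For $p_1,p_2>0$, let $A,B,H$ be independent centered Gaussians with variances $\xi-1$, $p_2$ and $p_1(1+p_2)$. Define
$$S_1=\frac{p_1(A+2B)}{2(1+p_2)(1+p_1+p_2)}-\frac{H}{1+p_1+p_2},\qquad S_2=\frac{p_2A-2B}{2(1+p_2)}.\tag{2}$$
Their covariance matrix $\Sigma(p_1,p_2)$ is positive definite. Its diagonal entries are the dispersions
$$V_1(p_1,p_2)=\frac{p_1^2(\xi-1+4p_2)+4p_1(1+p_2)^3}{4(1+p_2)^2(1+p_1+p_2)^2},\qquad V(p_2)=\frac{(\xi-1)p_2^2+4p_2}{4(1+p_2)^2}$$
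of [1]. Its off-diagonal entry is $\frac{(\xi-5)p_1p_2}{4(1+p_2)^2(1+p_1+p_2)}$. We write $\Psi(\cdot,\cdot\,;\Sigma)$ for the distribution function of $\mathcal N(0,\Sigma)$.

### B. The Corner Point

**Theorem 1.** Let $P_1,P_2>0$ and $\varepsilon\in(0,1)$, and define
$$\mathcal L^*=\Big\{(L_1,L_2):\ \max_{t\ge0}\Psi\big(L_1+t,\,L_2-t;\ \Sigma(P_1,P_2)\big)\ge1-\varepsilon\Big\}.$$

(a) Under Gaussian noise, the second-order regions at $(R_1^*,R_2^*)$ of NN-SIC codes and of convex SIC codes both equal $\mathcal L^*$.

(b) Under any noise law of Section II, the second-order region at $(R_1^*,R_2^*)$ of rotation-invariant NN-SIC ensembles equals $\mathcal L^*$.

Take $(p_1,p_2)=(P_1,P_2)$ in (2). The JNN inner bound at this corner [1, Corollary 2] is
$$\mathcal L_{\rm JNN}=\big\{(L_1,L_2):\Pr\{S_2\le L_2,\ S_1+S_2\le L_1+L_2\}\ge1-\varepsilon\big\}.$$
Under Gaussian noise it is optimal over all codes [5].

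**Corollary 2.** The region $\mathcal L^*$ strictly contains the SIC inner bound of [1, Theorem 3, case (ii)], and it lies in the interior of $\mathcal L_{\rm JNN}$.

*Proof.* That inner bound follows from $t=0$ and the union bound. It bounds $L_1$ from below, whereas $\mathcal L^*$ does not. For $t\ge0$, the quadrant $\{s_1\le L_1+t,\ s_2\le L_2-t\}$ lies in the wedge $\{s_2\le L_2,\ s_1+s_2\le L_1+L_2\}$ and misses an open part of it. At a point of $\mathcal L^*$, the wedge therefore has probability strictly above $1-\varepsilon$. ∎

To measure the gap, let $V_{12}=\operatorname{Var}(S_1+S_2)=V(P)+P_1P_2/N^2$. The infimum of $L_1+L_2$ over $\mathcal L_{\rm JNN}$ is $\sqrt{V_{12}}\,\mathrm Q^{-1}(\varepsilon)$. Over $\mathcal L^*$ it lies between
$$\big(\sqrt{V_1(P_1,P_2)}+\sqrt{V(P_2)}\big)\mathrm Q^{-1}(\varepsilon)$$
and the same expression with $\varepsilon/2$. In the example $P_1=5$, $P_2=2$, $\xi=3$ of [1], the sum-rate dispersions as $\varepsilon\to0$ are thus about $0.648$ and $1.568$. No choice of codebooks reduces this factor of $2.4$ at the corner of the Gaussian MAC.

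### C. The Sum-Rate Face

For $\beta\in(P_1/P,1]$, put $p_1=P_1/\beta$ and $p_2=P-p_1$. Define
$$R_1(\beta)=\beta\,\mathrm C\Big(\frac{p_1}{1+p_2}\Big),\qquad R_2(\beta)=\mathrm C(P)-R_1(\beta),$$
$$\Sigma_\beta=\beta\,\Sigma(p_1,p_2)+(1-\beta)\operatorname{diag}(0,V(P)).$$

**Theorem 3.** Under any noise law of Section II, NN-SIC codes achieve $(L_1,L_2)$ at $(R_1(\beta),R_2(\beta))$ whenever
$$\Psi(L_1+t,L_2-t;\Sigma_\beta)\ge1-\varepsilon$$
for some real $t$, with $t\ge0$ required if $\beta=1$. For $\beta=1$, a rotation-invariant ensemble also achieves these pairs.

**Corollary 4.** Fix the noise law, $\varepsilon<1/2$, $\alpha=P_1/P\in(0,1)$, and $\omega\in(0,1)$ with $\omega\ne\alpha$. Consider the point $(\omega\mathrm C(P),(1-\omega)\mathrm C(P))$ as $P\to\infty$. With a suitable decoding order, NN-SIC achieves
$$L_1+L_2\le\tfrac12\sqrt{\xi-1}\;\mathrm Q^{-1}(\varepsilon)+o(1).$$
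The JNN bound $\sqrt{V_{12}}\,\mathrm Q^{-1}(\varepsilon)$ of [1] tends to the larger value $\frac12\sqrt{\xi-1+4\alpha(1-\alpha)}\;\mathrm Q^{-1}(\varepsilon)$.

*Proof.* Exchange the users if necessary so that $\omega<\alpha$. The values $R_1(\beta)$ cover $[R_1^*,\alpha\mathrm C(P))$, and $R_1^*$ stays bounded. For large $P$, some $\beta$ therefore has $R_1(\beta)=\omega\mathrm C(P)$, which means $1+p_2=N^{1-\omega/\beta}$. The exponent lies in $[1-\omega/\alpha,1-\omega]$, so $p_2\to\infty$ and $p_2/P\to0$. Hence $\Sigma_\beta\to\operatorname{diag}(0,(\xi-1)/4)$. ∎

Definition 1 extends to $k$ users. Stage $j$ is correct when $\sum_{i\ge j}X_i+Z\in\mathcal D_j(W_j)$, and convexity is required for $j<k$. In this setting $P=\sum_jP_j$ and $N=1+P$.

**Theorem 5.** Let the noise be Gaussian. There are $\varepsilon_0>0$ and $c_0<\infty$, depending only on $P_1,\dots,P_k$, such that for $0<\varepsilon<\varepsilon_0$, every sequence of convex SIC codes with $\limsup_n\mathrm P_{\rm e}^n\le\varepsilon$ satisfies
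$$\liminf_{n\to\infty}\frac{n\mathrm C(P)-\sum_j\log M_j}{\sqrt n}\ge\sqrt{V_{\rm lb}}\;\mathrm Q^{-1}(\varepsilon)-c_0,$$
where
$$V_{\rm lb}=V(P)+\frac{2}{N^2}\sum_{i<j}\sqrt{P_iP_j}.$$

Joint decoding achieves the sum-rate dispersion $V(P)+N^{-2}\sum_{i<j}P_iP_j$, which is less than $1$ [3]. With equal powers, $V_{\rm lb}=V(P)+(k-1)P/N^2$ grows linearly in $k$. For two users with $P_1P_2<4$ we have $V_{\rm lb}>V_{12}$, so the reversal in Corollary 4 is impossible under Gaussian noise at small $\varepsilon$.

Time division with power control is itself an NN-SIC code. As $\varepsilon\to0$, its sum-rate dispersion is $V(P)(\sum_j\sqrt{P_j})^2/P\le(1+P/2)V_{\rm lb}$. So $V_{\rm lb}$ is tight within the factor $1+P/2$ for every $k$.

## IV. Proof of the Converse at the Corner (Theorem 1)

### A. Lemmas

We use the following Gaussian inequalities [10], [16].

* **Ehrhard.** For nonempty convex $\mathcal A,\mathcal B$ and $\rho\in(0,1)$,
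$$\Phi^{-1}\gamma((1-\rho)\mathcal A+\rho\mathcal B)\ge(1-\rho)\Phi^{-1}\gamma(\mathcal A)+\rho\,\Phi^{-1}\gamma(\mathcal B).$$
* **Isoperimetry.** Passing to the $r$-neighborhood of a set increases $\Phi^{-1}\gamma$ by at least $r$.
* **Poincaré and concentration.** We have $\operatorname{Var}_\gamma f\le\mathsf E_\gamma\|\nabla f\|^2$. If $f$ is $1$-Lipschitz, then $\gamma(|f-\mathsf E_\gamma f|>r)\le2e^{-r^2/2}$.

By the Neyman–Pearson lemma, $x\mapsto\Phi^{-1}\gamma(\mathcal B-x)$ is $1$-Lipschitz whenever $0<\gamma(\mathcal B)<1$. By Ehrhard's inequality it is concave if $\mathcal B$ is convex.

The first two lemmas are known.

**Lemma 6** ([17]). Let $W$ be uniform on $[M]$, and let $Y$ have conditional density $p(\cdot|W)$. For disjoint cells $\mathcal D(m)$ and any density $r$,
$$\Pr\Big\{Y\in\mathcal D(W),\ \log\frac{p(Y|W)}{r(Y)}<\log M-\log n\Big\}\le\frac1n .$$

*Proof.* The probability is at most $n^{-1}\sum_m r(\mathcal D(m))$. ∎

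**Lemma 7** (cf. [11]). Let $X$ be uniform on $M$ codewords of squared norm at most $nb$. Suppose each is decoded correctly with probability at least $\delta$ under Gaussian noise. Then
$$I(X;X+Z)\ge\log M-\sqrt{8nb/\delta}-\log(2/\delta).$$

*Proof.* Let $p$ be the output density, $\pi_m=p(\mathcal D(m))$, and $\jmath_m(z)=\log[\phi_1(z)/p(x_m+z)]$. The gradient of $\jmath_m$ is $x_m-\mathsf E[X|X+Z=x_m+z]$, so its variance is at most $4nb$. A change of measure gives $\Pr\{\jmath_m(Z)>\log\frac{\delta}{2\pi_m}\}\ge\delta/2$. Chebyshev's inequality then gives $\mathsf E\jmath_m\ge\log\frac\delta{2\pi_m}-\sqrt{8nb/\delta}$. Average over $m$, using Jensen's inequality and $\sum_m\pi_m\le1$. ∎

The next lemma bounds the probability of leaving a convex set under a small homothety.

**Lemma 8.** Let $\mathcal A$ be convex, $\kappa>0$, $v\in\mathbb R^n$, and $G_\theta z=z+\theta(\kappa z+v)$. Let $Z\sim\gamma$, and suppose $\Pr\{G_1Z\in\mathcal A\}\ge\Phi(-r)$ with $r\ge0$. Then for $\theta\in[0,1]$,
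$$\Pr\{Z\in\mathcal A,\ G_\theta Z\notin\mathcal A\}\le\theta(1+\kappa)(1+r).$$

*Proof.* The maps $G_\theta$ are homotheties with common center $z_0=-v/\kappa$. Define
$$\mathcal A^+=\{z:G_{\theta'}z\in\mathcal A\text{ for some }\theta'\ge0\}=\{z_0+s(a-z_0):a\in\mathcal A,\ 0<s\le1\}.$$
This set is convex, contains $\mathcal A$, and satisfies $G_\theta^{-1}\mathcal A^+\subseteq\mathcal A^+$.

If $z\in\mathcal A$ and $G_\theta z\in\mathcal A^+$, then $G_\theta z$ lies between $z$ and another point of $\mathcal A$, so $G_\theta z\in\mathcal A$. The probability in the lemma is therefore at most $\gamma(\mathcal A^+)-\gamma(G_\theta^{-1}\mathcal A^+)$. This vanishes if $\mathcal A^+=\mathbb R^n$, so assume that $h=\Phi^{-1}\gamma(\mathcal A^+)$ is finite.

With $\rho=\theta(1+\kappa)/(1+\theta\kappa)$, we have $G_\theta^{-1}\mathcal A^+=(1-\rho)\mathcal A^++\rho\,G_1^{-1}\mathcal A^+$. By Ehrhard's inequality, the difference of measures is at most
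$$\Phi(h)-\Phi((1-\rho)h-\rho r)\le\Phi(h)-\Phi((1-\rho)h)+\rho r\le\rho/2+\rho r .$$
The last step is immediate for $h\le0$. For $h>0$ it follows from the concavity of $\Phi$ on $[0,\infty)$. ∎

### B. A Common Shift for the Two Stages

Given a random vector $\tilde X_1$, put
$$A_n=\frac{\|Z\|^2-n}{\sqrt n},\qquad B_n=\frac{\langle X_2,Z\rangle}{\sqrt n},\qquad H_n=\frac{\langle\tilde X_1,U\rangle}{\sqrt n}.$$
Define $S_{1,n},S_{2,n}$ from these variables by (2), with $(p_1,p_2)=(P_1,P_2)$.

**Lemma 9.** Let the noise be Gaussian. Suppose a sequence of convex SIC codes satisfies (1) at $(R_1^*,R_2^*)$, and $\Pr\{\mathcal E_2|W_2=m\}\ge\delta$ for all $m$ and a fixed $\delta>0$. Then $\|X_2\|^2/n\to P_2$ in probability. Moreover, there are a function $T=T(W_2)\ge0$ with $\mathsf ET=O(1)$, and a vector $\tilde X_1$ determined by $W_1$ and independent auxiliary randomness, such that:

(i) For every $\eta>0$,
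$$\Pr\{\mathcal E_1,\ S_{1,n}>L_1+T+\eta\}\to0,\qquad\Pr\{\mathcal E_2,\ S_{2,n}>L_2-T+\eta\}\to0 .$$

(ii) For every real $s$, the function $g(u)=\mathsf E\exp(\mathrm is\langle\tilde X_1,u\rangle/\sqrt n)$ satisfies $g(U)\to e^{-s^2wP_1/2}$ in probability.

*Proof.* Write $\ell=\log n$. For $\lambda\in[0,1)$, define the noisier residual
$$U_\lambda=(1-\lambda)X_2+(1+\lambda P_2)Z .$$
Let $p_\lambda$ be its density. Let $q_\lambda=\phi_{w(1+\lambda^2P_2)}$, which is the density obtained when $X_2$ is replaced by $\mathcal N(0,P_2I)$. Put $f_\lambda=\log(p_\lambda/q_\lambda)$.

With an independent $Z'\sim\gamma$, consider the kernel
$$u\mapsto(1-\lambda)u+\tau_\lambda Z',\qquad\tau_\lambda^2=(1+\lambda P_2)^2-(1-\lambda)^2.\tag{3}$$
It sends $q_0$ to $q_\lambda$. Conditionally on $W_2$, it sends the law of $U$ to that of $U_\lambda$.

*Step 1: the residual is close to Gaussian.* Let $T_0=(nP_2-\|X_2\|^2)/(2w\sqrt n)\ge0$. Expanding the norms gives
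$$\|U\|^2=nw+\sqrt n(A_n+2B_n-2wT_0),\qquad\log\frac{\phi_1(Z)}{q_0(U)}=nR_2^*-\sqrt n(S_{2,n}+T_0).\tag{4}$$
Taking expectations yields $I(X_2;U)+D(p_0\|q_0)+\sqrt n\,\mathsf ET_0=nR_2^*$. By Lemma 7,
$$D(p_0\|q_0)=O(\sqrt n),\qquad\mathsf ET_0=O(1).$$
In particular $\|X_2\|^2/n\to P_2$ in probability. Data processing gives, uniformly over sets $\mathcal B$,
$$q_0(\mathcal B)\le e^{-\ell\sqrt n}\ \Longrightarrow\ \Pr\{U\in\mathcal B\}\le\frac{D(p_0\|q_0)+\log2}{\ell\sqrt n}=o(1).\tag{5}$$
For every $\lambda$ and $x\ge0$ we have $\Pr\{f_\lambda(U_\lambda)<-x\}\le e^{-x}$. Also $D(p_\lambda\|q_\lambda)\le D(p_0\|q_0)$ by (3). Hence $\mathsf E|f_\lambda(U_\lambda)|=O(\sqrt n)$.

*Step 2: choosing the extra noise.* Let $s=(1-\lambda)^2/(1+\lambda P_2)^2$ and $Y_s=\sqrt sX_2+Z$, a rescaling of $U_\lambda$. The I-MMSE relation [18], in the mismatched form of [19], reads
$$\frac{d}{ds}D(p_\lambda\|q_\lambda)=\frac12\,\mathsf E\Big\|\mathsf E[X_2|Y_s]-\frac{\sqrt sP_2}{1+sP_2}Y_s\Big\|^2 .$$
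The gradient of $f_\lambda(U_\lambda)$ with respect to $Z$ is $\sqrt s$ times the vector inside the norm.

As $\lambda$ ranges over $[0,\ell/\sqrt n]$, the variable $s\le1$ covers an interval of length at least $\ell/\sqrt n$, while the divergence changes by $O(\sqrt n)$. So some $\lambda$ in this range has
$$\mathsf E\|\nabla_Zf_\lambda(U_\lambda)\|^2=O(n/\ell).$$
Fix this $\lambda$ from now on. Let $T_1$ be the positive part of $\mathsf E[f_\lambda(U_\lambda)|W_2]/\sqrt n$. Poincaré's inequality given $W_2$, together with the tail and moment bounds of Step 1, yields
$$f_\lambda(U_\lambda)=\sqrt n\,(T_1+o_P(1)),\qquad\mathsf ET_1=O(1).\tag{6}$$
Set $T=T_0+T_1$.

*Step 3: the second stage.* Pass $U$ through (3) to obtain $U'$. Then $\mathsf E\exp(f_\lambda(U')-f_0(U))=1$, so $f_0(U)\ge f_\lambda(U')-\ell$ with probability at least $1-1/n$. The pair $(W_2,U')$ has the law of $(W_2,U_\lambda)$. Thus (6) gives $f_0(U)\ge\sqrt n(T_1-o_P(1))$.

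Apply Lemma 6 with $r=p_0$, and use (4). On $\mathcal E_2$, outside an event of vanishing probability,
$$\log M_2-\ell\le\log\frac{\phi_1(Z)}{q_0(U)}-f_0(U)\le nR_2^*-\sqrt n(S_{2,n}+T-o_P(1)).$$
This is the second claim in (i).

*Step 4: convex cells tolerate the extra noise.* We prove that
$$\sup_{\mathcal K\text{ convex}}\Pr\{U\in\mathcal K,\ U_\lambda\notin\mathcal K\}\to0.\tag{7}$$
All estimates in this step are uniform in $\mathcal K$. By (5), we may assume $e^{-\ell\sqrt n}<q_0(\mathcal K)<1$. Put
$$\mu=n^{-1/8},\qquad\tau=\tau_\mu\asymp n^{-1/16},\qquad\rho=\sqrt{1-\tau^2/w}=1-\mu+O(\mu^2),\qquad b=\sqrt{2\ell}\,n^{1/4}.$$
The function $h(x)=\Phi^{-1}(\Pr\{x+\tau Z'\in\mathcal K\})$ is $(1/\tau)$-Lipschitz, and
$$\int\Phi(h(\rho u))\,q_0(u)\,du=q_0(\mathcal K)>e^{-\ell\sqrt n}\ge2\Phi(-b).$$
Hence the set $\{u:h(\rho u)\ge-b\}$ has $q_0$-measure at least $\Phi(-b)$. By isoperimetry, the complement of its $2b\sqrt w$-neighborhood has $q_0$-measure at most $\Phi(-b)$.

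By (5) and (4), with probability $1-o(1)$ the vector $U$ lies in this neighborhood and has $\|U\|^2\le2nw$. In that case
$$h((1-\mu)U)\ge-b-\frac{2b\sqrt w+O(\mu^2\sqrt n)}{\tau}=-O(\sqrt\ell\,n^{5/16}).$$
For all but a vanishing fraction of messages $m$, this event has conditional probability at least $1/2$ given $W_2=m$. For these $m$ and large $n$, (3) gives
$$\Pr\{U_\mu\in\mathcal K|W_2=m\}=\mathsf E\big[\Phi(h((1-\mu)U))\,\big|\,W_2=m\big]\ge\Phi(-n^{1/3}).$$
Apply Lemma 8 with $\mathcal A=\mathcal K-x_2(m)$, $\kappa=\mu P_2$, $v=-\mu x_2(m)$ and $\theta=\lambda/\mu\le\ell n^{-3/8}$. It bounds the conditional probability of the event in (7) by $O(\ell n^{-1/24})$. This proves (7).

*Step 5: removing a small subspace.* For a projection $\Pi$ of rank $d$, let $r_\Pi$ be the density of $\mathcal N(0,n\Pi+N\Pi^\perp)$. Since $T_0=O_P(1)$, we have $\langle U,P_2Z-X_2\rangle=O_P(\sqrt n)$. Therefore $\|U_\lambda\|^2=\|U\|^2+O_P(\ell^2)$.

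For $\nu\in\{0,\lambda\}$, expand the Gaussian densities and use $\|\Pi^\perp U_\nu\|\le\|U_\nu\|$. This gives
$$\begin{aligned}\log\frac{q_\nu(U_\nu)}{r_\Pi(X_1+U_\nu)}\le{}&nR_1^*+\frac{\|\Pi^\perp X_1\|^2-nP_1}{2N}+\frac{\langle\Pi^\perp X_1,U_\nu\rangle}{N}\\&-\frac{P_1(\|U\|^2-nw)}{2Nw}+\frac{d\ell}2+o_P(\sqrt n).\end{aligned}\tag{8}$$

Let $\Pi_0$ be the spectral projection of $\mathsf EX_1X_1^{\mathsf T}$ onto eigenvalues above $n^{1/3}$. Its rank is at most $P_1n^{2/3}$, and independence gives $\mathsf E\langle\Pi_0^\perp X_1,U\rangle^2\le wn^{4/3}$. Define
$$\mathcal M=\{m:\|\Pi_0^\perp x_1(m)\|^2\ge nP_1-n^{3/4}\}.$$
Apply Lemma 6 to the channel $p_0(y-x_1)$ with $r=r_{\Pi_0}$. By (8) with $\nu=0$ and $f_0(U)=O_P(\sqrt n)$,
$$\Pr\{\mathcal E_1,\ W_1\notin\mathcal M\}\to0.\tag{9}$$

The matrix $\mathsf E[\mathbf 1\{W_1\in\mathcal M\}\Pi_0X_1X_1^{\mathsf T}\Pi_0]$ has trace at most $n^{3/4}$. Let $\Pi$ be its spectral projection onto eigenvalues above $n^{1/3}$. The rank of $\Pi$ is at most $n^{5/12}$.

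Set $\tilde X_1=\Pi^\perp X_1$ if $W_1\in\mathcal M$. Otherwise draw $\tilde X_1$ independently and uniformly from the sphere of radius $\sqrt{nP_1}$. Since $\Pi^\perp=(\Pi_0-\Pi)+\Pi_0^\perp$, for every $u$ we have
$$nP_1-n^{3/4}\le\|\tilde X_1\|^2\le nP_1,\qquad\mathsf E\langle\tilde X_1,u\rangle^2\le(2n^{1/3}+P_1)\|u\|^2.\tag{10}$$

*Step 6: the first stage.* Apply (7) to each set $\mathcal D_1(m)-x_1(m)$. On $\mathcal E_1$, outside an event of vanishing probability, it gives $X_1+U_\lambda\in\mathcal D_1(W_1)$.

Now apply Lemma 6 to the channel $p_\lambda(y-x_1)$ with $r=r_\Pi$. By (10), $\langle\tilde X_1,U_\lambda-U\rangle=o_P(\sqrt n)$. Combining (4), (6), (8) and (9), we obtain on $\mathcal E_1$, outside an event of vanishing probability,
$$\log M_1\le nR_1^*+\sqrt n\Big(T_1+\frac{P_1}{N}T_0-S_{1,n}+o_P(1)\Big).$$
Since $P_1<N$, this gives the first claim in (i).

*Step 7: the inner product.* By (10), $g$ is $O(n^{-1/3})$-Lipschitz. Its mean under $q_0$ is $\mathsf E\exp(-s^2w\|\tilde X_1\|^2/2n)$, which tends to $e^{-s^2wP_1/2}$. By concentration, any fixed deviation from this mean has $q_0$-measure $e^{-\Omega(n^{2/3})}$. Claim (ii) follows from (5). ∎

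### C. Converse for Theorem 1(a)

Take codes achieving $(L_1,L_2)$, and let $\delta=(1-\varepsilon)/2$. Delete the messages of user 2 whose conditional success probability is below $\delta$, leaving the other cells unchanged. For large $n$ the average success probability does not decrease, and a fraction at least $\delta-o(1)$ of the messages remains. So Lemma 9 applies.

By rotation invariance, the law of $(A_n,B_n)$ given $W_2$ depends only on $\|X_2\|$. It converges to the law of $(A,B)$ when $\|X_2\|^2/n\to P_2$. By (ii), the conditional law of $H_n$ given $(W_2,Z)$ converges in probability to that of $H$. Along a subsequence, therefore,
$$(T,S_{1,n},S_{2,n})\Rightarrow(T_\infty,S_1,S_2),$$
where $T_\infty\ge0$ is independent of $(S_1,S_2)$. By (i),
$$\begin{aligned}1-\varepsilon&\le\mathsf E\,\Psi\big(L_1+T_\infty+\eta,\ L_2-T_\infty+\eta;\ \Sigma(P_1,P_2)\big)\\&\le\max_{t\ge0}\Psi\big(L_1+t+\eta,\ L_2-t+\eta;\ \Sigma(P_1,P_2)\big).\end{aligned}\tag{11}$$
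The maximum is attained because the function vanishes as $t\to\infty$. It is continuous in $(L_1,L_2,\eta)$ because $\Psi$ is uniformly continuous. Thus $\mathcal L^*$ is closed, and letting $\eta\to0$ gives $(L_1,L_2)\in\mathcal L^*$. ∎

### D. Converse for Theorem 1(b)

The NN-SIC decoder commutes with rotations. Rotating the noise uniformly at random therefore leaves the ensemble error probability unchanged. So we may take $Z=R\Theta$, where $R$ has the law of the original noise norm and $\Theta$ is independent and uniform on the unit sphere.

Fix a realization of the code whose error probability under this noise is at most the ensemble average. Delete messages as in Section IV-C.

Fix $\eta>0$, let $\Upsilon$ be independent and uniform on $[0,\eta]$, and put $c=1-\Upsilon/\sqrt n$. Define
$$Z^{(1)}=cZ-(1-c)X_2,\qquad Z^{(2)}=cZ .$$
A nonempty Voronoi cell is convex and contains its codeword. Hence if $\mathcal E_j$ occurs with noise $Z$, it also occurs with noise $Z^{(j)}$.

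Appendix A shows that for every $\zeta>0$ there is $\Lambda<\infty$ such that
$$\Pr\{Z^{(j)}\in\mathcal B\mid W_2=m\}\le\zeta+\Lambda\gamma(\mathcal B)\tag{12}$$
for all large $n$ and all $j$, $m$ and $\mathcal B$. With $\zeta=\delta/2$, this shows that $\Pr\{\mathcal E_2|W_2=m\}\ge\delta/(2\Lambda)$ under Gaussian noise. So Lemma 9 applies to the code.

By (12), events of vanishing Gaussian probability also have vanishing probability under $Z^{(j)}$. Thus the stage-$j$ claim in (i) holds with noise $Z^{(j)}$, and (ii) holds with $X_2+Z^{(1)}=cU$ in place of $U$.

Replacing $Z$ by $Z^{(j)}$ changes $A_n$ and $B_n$ by $O(\eta)+o_P(1)$. Replacing $Z$ by $Z^{(1)}$ multiplies $H_n$ by $c\to1$. Under $Z=R\Theta$, the central limit theorem gives $(A_n,B_n)\Rightarrow(A,B)$, asymptotically independently of $T$, where now $\operatorname{Var}A=\xi-1$. We obtain (11) with $O(\eta)$ in place of $\eta$. Letting $\eta\to0$ completes the proof. ∎

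## V. Proof of Achievability and of the Sum-Rate Bound (Theorems 1, 3 and 5)

### A. Proof of Theorem 3 and Achievability in Theorem 1

With $x=P_1/(\beta N)$, we have $R_1'(\beta)=-\frac12\log(1-x)-\frac{x}{2(1-x)}<0$. Let
$$n'=\lfloor\beta n+t\sqrt n/R_1'(\beta)\rfloor,$$
and evaluate $p_1,p_2$ at $n'/n$. Split the coordinates into blocks of lengths $n'$ and $n-n'$. User 1 has power $p_1$ on the first block and is silent on the second. User 2 has powers $p_2$ and $P$. Draw every block of every codeword independently and uniformly from its sphere. Both power constraints hold with equality. Take $M_j=\lceil\exp(nR_j(\beta)-L_j\sqrt n)\rceil$.

On a block of length $d$ and power $p$, define the metric
$$\imath(x;y)=\log\frac{\phi_v(y-x)}{\phi_{v+p}(y)}.$$
Stage 1 uses the first block with $v=1+p_2$. Stage 2 adds the metrics of both blocks with $v=1$. Each nearest neighbor stage maximizes its metric.

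For $\Theta$ uniform on the unit sphere,
$$\mathsf E\phi_v(y-\rho\Theta)=\phi_v(y)\,e^{-\rho^2/2v}\,\mathsf E\cosh(\rho\langle\Theta,y\rangle/v),$$
and the last factor increases with $\rho$. The law $\mathcal N(0,pI_d)$ gives mass $\Omega(d^{-1/2})$ to squared radii in $[dp,(d+1)p]$. Hence $\mathsf Ee^{\imath(\bar X;y)}=O(\sqrt n)$ for a spherical $\bar X$, uniformly in $y$.

Let $\imath_j$ be the stage-$j$ metric of the transmitted codeword. Markov's inequality and the union bound give
$$\mathrm P_{\rm e}^n\le1-\Pr\{\imath_j\ge\log M_j+2\log n,\ j=1,2\}+O(1/n).$$

On the first block, the deviations of the two metrics from $n'\mathrm C(p_1/(1+p_2))$ and $n'\mathrm C(p_2)$ are $-\sqrt{n'}$ times the linear forms (2), evaluated at
$$\big(\|Z\|^2-n',\ \langle X_2,Z\rangle,\ \langle X_1,U\rangle\big)/\sqrt{n'} .$$
Conditioning first on $Z$ and then on $(X_2,Z)$ shows that this vector converges in law to $(A,B,H)$. The second block contributes independently to $\imath_2$ alone, with normalized variance $(1-\beta)V(P)$.

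By the choice of $n'$, we have $nR_1(n'/n)=nR_1(\beta)+t\sqrt n+O(1)$ and $nR_2(n'/n)=nR_2(\beta)-t\sqrt n+O(1)$. Therefore
$$\limsup_n\mathrm P_{\rm e}^n\le1-\Psi(L_1+t,L_2-t;\Sigma_\beta)\le\varepsilon .$$

For $\beta=1$, apply a common uniform rotation to the ensemble. This amounts to replacing the noise by $R\Theta$. The second block has length $O(\sqrt n)$, and its noise energy differs from its length by $o_P(\sqrt n)$, so the limit is unchanged. This proves Theorem 3, whose case $\beta=1$ is the achievability part of Theorem 1. ∎

### B. Proof of Theorem 5

We show that a reliable convex SIC code still works at a lower SNR, and then apply a coarse converse. For $k=2$, a converse of this type is due to Kosut [4]. Appendix B gives a direct proof for any $k$.

**Lemma 10.** Consider any $k$-user Gaussian MAC code with error probability at most $1/4$ and power constraints summing to $P'\le P$. Then $\sum_j\log M_j\le n\mathrm C(P')+c(k,P)\sqrt n$.

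Below, constants depend only on the powers, $\varepsilon$ is small, and $n$ is large. Passing to a subsequence, we may assume $\sum_j\log M_j\ge n\mathrm C(P)-O(\sqrt n)$ and $\mathrm P_{\rm e}^n\le2\varepsilon$. Fano's inequality gives
$$(1-2\varepsilon)\sum_j\log M_j-\log2\le n\mathrm C\Big(P-\frac1n\sum_j\|\mathsf EX_j\|^2\Big).$$
Hence $\|\mathsf EX_j\|=O(\sqrt{\varepsilon n})$.

*Step 1: shrinking the interference.* Let $c_1=16(k+1)$. Call a message tuple *good* if its error probability is at most $c_1\varepsilon$, and the same bound holds after averaging over any one user's message with the others fixed. By Markov's inequality, at least $7/8$ of the tuples are good.

Fix a good tuple, with codewords $x_1,\dots,x_k$. Put
$$u_j=\sum_{i\ge j}x_i,\qquad h_j(x)=\Phi^{-1}\gamma(\mathcal D_j(m_j)-x),\qquad z=\mathrm Q^{-1}(c_1\varepsilon).$$
Then $h_j(u_j)\ge z$. A cell of full measure causes no errors, so we may take $h_j$ finite.

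For $i>j$, all but a fraction $2c_1\varepsilon$ of user $i$'s codewords $x_i'$ satisfy $h_j(u_j-x_i+x_i')\ge0$. By concavity, their mean does too. This mean has norm $O(\sqrt{\varepsilon n})$, so the Lipschitz property gives $h_j(u_j-x_i)\ge-O(\sqrt{\varepsilon n})$.

Let $\Delta=z-1-5k>0$. For $\vartheta\in[0,\pi/2]$, set
$$a_i=\frac{\Delta\cos\vartheta}{\sqrt{P_i}},\qquad a_0=\frac{\Delta\sin\vartheta}{\sqrt2}.$$
The point $u_j'=u_j-\sum_{i>j}a_ix_i/\sqrt n$ is a convex combination of $u_j$ and the points $u_j-x_i$. Therefore
$$h_j(u_j')\ge z-O(z\sqrt\varepsilon)-o(1)\ge\Delta+5k.\tag{13}$$
For $j=k$ no convexity is needed, since $u_k'=u_k$.

*Step 2: lowering the SNR.* Consider the channel
$$Y'=\sum_i\Big(1-\frac{a_i}{\sqrt n}\Big)X_i+\Big(1+\frac{a_0}{\sqrt n}\Big)Z .$$
Decode with the same cells, subtracting the scaled codewords. With the true earlier codewords removed, the input to stage $j$ has law
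$$\mathcal N\big(u_j'-a_jx_j/\sqrt n,\ (1+a_0/\sqrt n)^2I\big).$$
Under this law, the log-likelihood ratio with respect to $\mathcal N(u_j',I)$ has mean at most $\Delta^2/2+o(1)$ and variance at most $\Delta^2+o(1)$, because $a_j^2P_j+2a_0^2=\Delta^2$.

Split at the threshold $\Delta^2/2+5k\Delta$, and use Chebyshev's inequality and (13). Stage $j$ fails with probability at most
$$(5k)^{-2}+e^{\Delta^2/2+5k\Delta}\,e^{-(\Delta+5k)^2/2}+o(1)<\frac1{8k}.$$
The new code therefore has average error probability at most $1/4$.

After normalizing the noise, its total power is $P'=P-2(\sum_ia_iP_i+a_0P)/\sqrt n+O(1/n)$. Lemma 10 gives
$$\frac{n\mathrm C(P)-\sum_j\log M_j}{\sqrt n}\ge\frac\Delta N\Big(\cos\vartheta\sum_i\sqrt{P_i}+\frac{P\sin\vartheta}{\sqrt2}\Big)-c(k,P)-o(1).$$
The best $\vartheta$ makes the first term on the right equal to $\Delta\sqrt{V_{\rm lb}}$. Finally, $\Delta\ge\mathrm Q^{-1}(\varepsilon)-2-5k$ for small $\varepsilon$. ∎

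## VI. Conclusion

At the corner matching the decoding order, the SIC inner bound of [1] can be enlarged to $\mathcal L^*$ and no further. This holds over all codebooks under Gaussian noise, and over all rotation-invariant ensembles under general noise. The remaining gap to joint decoding is forced by the convexity of the first-stage cells. Inside the sum-rate face, the comparison with spherical JNN decoding depends on the SNR.

We have not determined the exact SIC region inside the face, where Theorems 3 and 5 leave a gap. Our converses also do not cover codebooks tailored to a particular non-Gaussian noise law.

## Appendix

### A. Proof of (12)

Write $x_2(m)=\|x_2(m)\|v$ for a unit vector $v$. Both $\gamma$ and the conditional law of $Z^{(j)}$ are invariant under rotations fixing $v$. It therefore suffices to compare the laws of
$$(a,b)=\big(\langle z,v\rangle,\ \|z-\langle z,v\rangle v\|-\sqrt n\big).$$
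Under $\gamma$, the density of $(a,b)$ converges locally uniformly to a positive continuous density.

Let $a'=\langle Z,v\rangle$. Choose $K$ so that the event $\{|R-\sqrt n|\le K,\ |a'|\le K\}$ has probability at least $1-\zeta$ for large $n$. On this event, the density of $(a',\Upsilon)$ given $R$ is uniformly bounded. For $Z^{(j)}$ we have
$$(a,b)=\big(ca'-\chi\Upsilon,\ c\sqrt{R^2-a'^2}-\sqrt n\big),$$
where $\chi=\|x_2(m)\|/\sqrt n\le\sqrt{P_2}$ if $j=1$, and $\chi=0$ if $j=2$.

On $[-K,K]\times[0,\eta]$, this map is uniformly within $o(1)$, in the $C^1$ norm, of the affine map $(a'-\chi\Upsilon,\ R-\sqrt n-\Upsilon)$. For large $n$ it is therefore injective, with Jacobian determinant close to $-1$. So the law of $(a,b)$, restricted to the event, has bounded support and bounded density. It is thus at most a constant $\Lambda$ times the law under $\gamma$. ∎

### B. Proof of Lemma 10

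Let $M=\prod_jM_j$. Start with the tuples whose success probability is at least $1/2$, of which there are at least $M/2$. Whenever a message of some user $j$ lies in fewer than $M/(4kM_j)$ remaining tuples, delete those tuples. At most $M/4$ tuples are deleted in total.

Let $\pi$ be uniform on the rest, with marginals $\pi_j$. Then $\pi\le4/M$, and $\pi_j\ge1/(4kM_j)$ on its support. Hence $\pi\le b\prod_j\pi_j$ with $b=4(4k)^k$.

Put $\Gamma_j=\mathsf E_\pi X_jX_j^{\mathsf T}$, $J=(I+\sum_j\Gamma_j)^{-1}$ and $X=\sum_jX_j$. Lemma 7, the Gaussian maximum entropy bound, and the concavity of $\log\det$ give
$$\log M-O(\sqrt n)\le\tfrac12\log\det(I+\mathsf E_\pi XX^{\mathsf T})\le\tfrac12\log\det J^{-1}+\sum_{i<j}\mathsf E_\pi X_i^{\mathsf T}JX_j .$$
The first term on the right is at most $n\mathrm C(P')$. Since $J^{1/2}\Gamma_jJ^{1/2}\preceq I$,
$$\mathsf E_\pi(X_i^{\mathsf T}JX_j)^2\le b\operatorname{tr}(J\Gamma_iJ\Gamma_j)\le bn .$$
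Each remaining term is therefore at most $\sqrt{bn}$. ∎

## References

[1] Y. Wang, L. Bai, Z. Wu, and L. Zhou, "Achievable second-order asymptotics for MAC and RAC with additive non-Gaussian noise," arXiv:2410.10312.

[2] E. MolavianJazi and J. N. Laneman, "A second-order achievable rate region for Gaussian multi-access channels via a central limit theorem for functions," *IEEE Trans. Inf. Theory*, vol. 61, no. 12, 2015.

[3] R. C. Yavas, V. Kostina, and M. Effros, "Gaussian multiple and random access channels: Finite-blocklength analysis," *IEEE Trans. Inf. Theory*, vol. 67, no. 11, 2021.

[4] O. Kosut, "A second-order converse bound for the multiple-access channel via wringing dependence," arXiv:2007.15664.

[5] V. Y. F. Tan, "Second-order asymptotics for the Gaussian multiple-access channel at corner points," arXiv:2608.18231.

[6] "Second-order asymptotics of the maximum weighted sum rate for discrete memoryless multiple-access channels," arXiv:2612.18352, and reference 22 therein.

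[7] A. Lapidoth, "Nearest neighbor decoding for additive non-Gaussian noise channels," *IEEE Trans. Inf. Theory*, vol. 42, no. 5, 1996.

[8] J. Scarlett, V. Y. F. Tan, and G. Durisi, "The dispersion of nearest-neighbor decoding for additive non-Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 63, no. 1, 2017.

[9] K. Bao, W. Xu, and X. You, "Non-asymptotic sphere-packing bounds for finite-blocklength scalar Gaussian multiple-access and broadcast channels," arXiv:2611.04647.

[10] A. Ehrhard, "Symétrisation dans l'espace de Gauss," *Math. Scand.*, vol. 53, 1983.

[11] Y. Polyanskiy and S. Verdú, "Empirical distribution of good channel codes with nonvanishing error probability," *IEEE Trans. Inf. Theory*, vol. 60, no. 1, 2014.

[12] J. Liu, R. van Handel, and S. Verdú, "Second-order converses via reverse hypercontractivity," *Math. Stat. Learn.*, vol. 2, 2019.

[13] V. Y. F. Tan, "Second-order asymptotics for the scalar Gaussian broadcast channel," arXiv:2611.01583.

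[14] M. Peleg, A. Sanderovich, and S. Shamai, "On extrinsic information of good binary codes operating over Gaussian channels," *Eur. Trans. Telecommun.*, vol. 18, no. 2, 2007.

[15] J. Scarlett and V. Y. F. Tan, "Second-order asymptotics for the Gaussian MAC with degraded message sets," arXiv:1310.1197.

[16] M. Ledoux, *The Concentration of Measure Phenomenon*, American Mathematical Society, 2001.

[17] S. Verdú and T. S. Han, "A general formula for channel capacity," *IEEE Trans. Inf. Theory*, vol. 40, no. 4, 1994.

[18] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, no. 4, 2005.

[19] S. Verdú, "Mismatched estimation and relative entropy," *IEEE Trans. Inf. Theory*, vol. 56, no. 8, 2010.
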